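# Mind the Seat: What Relative Feedback Costs in Constrained Dueling Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the constrained dueling bandit problem of Deb and Saha, an arm may consume different amounts in the first and the second seat of a duel. We ask whether this difference matters. We measure regret by the margin with which the best affordable policy beats the arms that were played. With $K$ arms, horizon $T$ and budget $B$, the minimax regret is $\tilde\Theta\big(T\min\{1,\sqrt{K/B}+(H/B)^{1/3}\}\big)$, where $H$ is an explicit function of the differences between seat prices. Equal prices give $H=0$, and the problem is then no harder than bandits with knapsacks. If the prices are known, $\sqrt{K/B}$ improves to $\sqrt{K/T}$ for every budget. For one resource and $B=\rho T$, we also classify every individual price list, for all but finitely many $\rho$. The regret is $\tilde\Theta(T^{2/3})$ if the list contains a certain configuration of three arms, and $\tilde\Theta(\sqrt T)$ otherwise. One algorithm, told nothing about the prices, attains both rates.

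## 1 Introduction

A dueling bandit learner shows two arms in each round and is told only which one won (Yue et al., 2012). Showing an arm is rarely free, and Deb and Saha (2023) added budgets to the model. An arm $x$ consumes $u(x)$ on average in the first seat and $v(x)$ in the second. They rewarded arms by Condorcet or Borda scores, gave lower bounds for small budgets, and stated a Borda regret bound of $\tilde O((\mathrm{OPT}/B)K^{1/3}T^{2/3})$. They concluded that relative feedback makes the problem harder than its counterpart with numerical rewards.

Their model has a feature that this counterpart lacks: each arm has two prices. This is realistic, since the top position on a page usually costs more than the one below it. Yet $u=v$ in all of their hard instances and experiments. *Does it matter for learning that the two seats are priced differently?*

Condorcet and Borda scores hide the answer. They can rate a cheap arm by its record against an opponent that the learner cannot afford, so they are hard to learn already when $u=v$. We keep the same affordable policies, but compare them directly with what the learner played.

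**Informal Problem Setup:** The learner plays $T$ duels within budget. Its regret is the largest total margin by which an affordable policy would beat the arms it showed.

An example shows how seats enter. Two strong arms cost $\rho=B/T$ on the left and $\rho+\kappa$ on the right, and a weak arm is free. The best policy seats the better strong arm on the left and the weak arm on the right, so the strong arms never meet. Each meeting wastes $\kappa/\rho$ strong plays. Resolving a margin $\epsilon$ between them thus costs $\kappa/(\rho\epsilon^2)$, while ignoring it costs $\epsilon T$. The two balance at $T(\kappa/B)^{1/3}$.

### 1.1 Our Contributions

Let $\kappa_1\ge\dots\ge\kappa_K$ bound the differences between the two prices of the arms, and put
$$H=K\min\{\kappa_1,\rho\}+\kappa_2+\dots+\kappa_K. \tag{1}$$

1. **Minimax Regret:** We determine the regret up to logarithmic factors for all $K\ge3$, $T$, $B$ and $\kappa$, and any number of resources (Corollary 5.4). For known prices and $T\ge K$, three special cases show the role of the seats.

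   | Arms whose two prices may differ (arbitrarily) | Minimax regret, up to logarithms |
   |---|---|
   | none | $\sqrt{KT}$, for every $B>0$ |
   | one | $K^{1/3}T^{2/3}$, for every $B>0$ |
   | two | $\min\{T,\ K^{1/3}T^{2/3}+T/B^{1/3}\}$ |

2. **Lower Bounds:** The term in $H$ persists under strong stochastic transitivity (Theorem 4.1). A seat term also persists for every benchmark that responds to dominance, so it is not an artefact of ours (Proposition 4.3).

3. **Individual Price Lists:** For one resource, we give a necessary and sufficient condition for $\sqrt T$ regret. It fails for generic prices as soon as some duel is too expensive to repeat in every round.

4. **Algorithm:** Seated-EXP3 adapts to unknown prices and unknown $H$. Its guarantees also hold for adversarial preferences (Theorem 5.3).

## 2 Related Works

**Dueling Bandits:** Our benchmark is the budgeted form of the von Neumann winner, which Dudík et al. (2015) learn without constraints at rate $\tilde O(\sqrt{KT})$. In social choice it is called a maximal lottery (Fishburn, 1984), and Brandl and Brandt (2020) study it on convex feasible sets. Borda regret is of order $K^{1/3}T^{2/3}$ even without a budget (Saha et al., 2021).

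**Constrained Bandits:** The worst-case regret of bandits with knapsacks is $\tilde\Theta(T\min\{1,\sqrt{K/B}\})$ (Badanidiyuru et al., 2018). We borrow optimistic prices with a reduced budget from Agrawal and Devanur (2014). Projection onto changing feasible sets comes from Bernasconi et al. (2024). The closest work is Deb and Saha (2023). More recently, Gharat et al. (2026) minimise the cost of identifying a best arm from duels, and Deb et al. (2026) impose a baseline constraint. We know of no earlier bound that depends on the difference between seat prices.

**Costly Information:** The exponent $2/3$ is familiar from paid observations (Seldin et al., 2014) and partial monitoring (Bartók et al., 2014). Our criterion for price lists is in the spirit of local observability in the latter. That theory does not apply directly, because the budget couples the rounds and our comparator's payoff depends on the learner's play.

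## 3 Preliminaries

### 3.1 Existing Concepts from Dueling Bandits

Arm $x$ beats arm $y$ with probability $P(x,y)=1-P(y,x)$. Write $A=P-\frac12$, extended bilinearly to vectors indexed by arms. The *Condorcet score* of an arm is its probability of beating the arm that beats all others. Its *Borda score* is its probability of beating a uniformly chosen other arm.

**Definition 3.1 (Strong Stochastic Transitivity).** $P$ satisfies SST if the arms can be ordered so that $x\succ y$ implies $P(x,y)>\frac12$, and $x\succ y\succ z$ implies $P(x,z)\ge\max\{P(x,y),P(y,z)\}$.

**Definition 3.2 (Von Neumann Winner).** A von Neumann winner of a compact convex set $X$ of distributions is a $\pi\in X$ with $A(\sigma,\pi)\le0$ for all $\sigma\in X$. One exists by the minimax theorem.

### 3.2 Our Problem Setup

**Constrained Dueling Bandits.** The arms are $0,1,\dots,K$, with $K\ge3$. In round $t$ the learner seats $x_t$ on the left and $y_t$ on the right. It observes the winner and two consumption vectors in $[0,1]^d$. Given the past and the pair, these vectors have means $u(x_t)$ and $v(y_t)$, which we call *prices*.

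The total consumption of each resource must never exceed $B=\rho T$, where $0<\rho\le1$. We assume that arm $0$ is known to be free in both seats, and an idle round counts as the duel $(0,0)$. Prices are *posted* if consumption is deterministic and known in advance.

The *surcharge* of arm $x$ is $\|u(x)-v(x)\|_\infty$. We bound it by $\kappa_x$, where $1\ge\kappa_1\ge\dots\ge\kappa_K\ge0=\kappa_0$.

**Benchmark.** A *design* $\mu$ is a distribution on ordered pairs of arms. Its price is $c(\mu)=\mathbb E_{(x,y)\sim\mu}[u(x)+v(y)]$. Its *profile* $\bar\mu$ is the average of its two marginals. It is *affordable* if $c(\mu)\le\rho$ in every coordinate. This is the constraint in the linear programs of Deb and Saha. Let $X$ be the set of profiles of affordable designs.

**Regret.** We define
$$\mathrm{REG}=\max_{\sigma\in X}\sum_{t=1}^T\big[A(\sigma,x_t)+A(\sigma,y_t)\big]\le T. \tag{2}$$
Small regret means that the arms shown form an approximate von Neumann winner of $X$. Let $R(T,B,\kappa)$ be the minimax expected regret over all $P$ and all consumption laws with surcharges bounded by $\kappa$. Let $R^{\rm post}\le R$ be the same quantity for posted prices.

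**Remark 3.1.** If $A(x,y)=\theta_x-\theta_y$, then (2) equals the Condorcet regret of Deb and Saha and is proportional to their Borda regret. For general $P$, it bounds their Condorcet regret whenever the winner's duel with itself is affordable. Otherwise our upper bounds make no claim about those two regrets.

**Additional Notation.** We write $e_x$ for a point mass and $\mu\{x,y\}=\mu(x,y)+\mu(y,x)$. Let $N_x$ count the plays of $x$ in either seat, and let $\Lambda=\log(10dKT^2)$. Tildes hide powers of $\Lambda$. The constants $c_0,C>0$ are absolute unless stated otherwise.

## 4 Lower Bounds

All lower bounds use one resource. Full proofs are in Appendix A.

### 4.1 Lower Bounds for Given Surcharges

**Theorem 4.1.** Even if $P$ is known to satisfy SST,
$$R^{\rm post}(T,B,\kappa)\ge c_0T\min\Big\{1,\Big(\frac{H}{B\log K}\Big)^{1/3}\Big\}.$$

*Proof sketch.* The example of Section 1, with $k$ strong arms, accounts for $k\kappa_k$ in place of $H$. For the first term of (1), let arm 1 be mediocre, and free only on the right. It should then always occupy the right seat. Any duel between two other arms evicts it, so all those duels are costly even though those arms have no surcharge. ∎

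The remaining terms are the usual ones for numerical rewards.

**Lemma 4.2.** $R(T,B,0)\ge c_0T\min\{1,\sqrt{K/B}\}$ and $R^{\rm post}(T,B,0)\ge c_0T\min\{1,\sqrt{K/T}\}$.

Could another benchmark avoid the cost of seats? Replace $A$ in (2) by any skew-symmetric matrix $\Phi$ computed from $P$. A score $s$ corresponds to $\Phi(x,y)=s(x)-s(y)$. Say that $x$ *covers* $x'$ if $P(x,\cdot)\ge P(x',\cdot)$. Call the benchmark *$\alpha$-responsive* if

- $\Phi(x,\cdot)\ge\Phi(x',\cdot)$ whenever $x$ covers $x'$, and
- $\Phi(x,\cdot)\ge\alpha A(x,\cdot)$ whenever $x$ covers every arm.

The Borda score has $\alpha=2/K$. The Condorcet score has $\alpha=1$, with ties for the winner broken in favour of an arm that covers all others.

**Proposition 4.3.** Let $\rho\le\frac12$ and $2\le k\le K$. With posted prices, every $\alpha$-responsive benchmark has minimax regret at least $c_0\alpha T\min\{1,(k\kappa_k/B)^{1/3}\}$.

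### 4.2 Lower Bounds for a Given Price List

Fix $d=1$, the prices $u,v$, and $\rho$. Put $\delta(x)=v(x)-u(x)$. The cheaper seating of a duel puts the arm with larger $\delta$ on the left, and costs
$$c\{x,y\}=\min\{u(x)+v(y),\,u(y)+v(x)\}.$$
Call the duel *cheap* if $c\{x,y\}<\rho$ and *dear* if $c\{x,y\}>\rho$. Call $\rho$ *regular* if every duel, including every self-duel, is cheap or dear. This excludes finitely many values.

**Definition 4.1 (Blind Triple).** Distinct arms $x,x',y$ form a blind triple if

1. $\delta(x)$ and $\delta(x')$ are both larger, or both smaller, than $\delta(y)$, and
2. the duels $\{x,y\},\{x',y\},\{y,y\}$ include a cheap one and a dear one.

**Theorem 4.4.** Fix posted prices and a regular $\rho$. As $T\to\infty$, the minimax regret over $P$ is $\Omega(\sqrt T)$. If there is a blind triple, it is $\Omega(T^{2/3})$. The constants depend on $u,v,\rho$.

*Proof sketch.* We choose preferences under which the best designs are the mixtures of the three duels that spend the budget exactly. These mixtures form a segment. Its better end is determined by $P(x,x')$, which none of the three duels reveals. ∎

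**Remark 4.1 (Splitting the Budget).** Section 5 of Deb and Saha (2023) gives each seat the budget $B/2$. This loses nothing when $u=v$, but it is not valid in general. In the example of Section 1 with $\kappa\ge\rho$, it allows at most $3T/4$ strong plays where $T$ are affordable.

## 5 Algorithm and Regret Bound

Our algorithm first chooses how often each arm should appear, and then chooses who meets whom. For a target profile $\pi$ and a learning rate $\eta$, it rates a design by
$$F_\eta(\pi,\mu)=\|\pi-\bar\mu\|_1+V_\eta(\pi,\mu),\qquad V_\eta(\pi,\mu)=\sum_{x\ne y}\pi(x)\pi(y)\,\frac{\eta\pi(y)}{\mu\{x,y\}+\eta\pi(y)},$$
with $0/0=0$. The first term charges for missing the target. The second charges for pairs that matter under $\pi$ but seldom meet. Both are convex in $\mu$.

The algorithm uses a tolerance $\gamma$, price estimates $c_t$ and convex sets of designs $\mathcal M_t$, all specified below. Put $\rho'=(1-8\gamma)\rho$.

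> **Algorithm 1: Seated-EXP3**
>
> Set $\eta=\Lambda/(\gamma T)$ and let $w$ be uniform. For $t=1,\dots,T$:
>
> 1. Let $\pi_t$ minimise $\mathrm{KL}(\pi\|w)$ over $X_t=\{\bar\nu: c_t(\nu)\le\rho'\}$. Pick a design $\nu_t$ with $\bar\nu_t=\pi_t$ and $c_t(\nu_t)\le\rho'$.
> 2. Let $\mu_t$ minimise $F_\eta(\pi_t,\mu)$ over $\mathcal M_t$, and call the minimum $F_t$. Play $(x_t,y_t)\sim\mu_t$.
> 3. If $x$ lost to $y\ne x$, set $L_t(x)=\pi_t(y)/(\mu_t\{x,y\}+\eta\pi_t(y))$. All other entries of $L_t$ are zero.
> 4. Set $\hat\ell_t=L_t+\pi_t/2$ and $w(x)\propto\pi_t(x)e^{-\eta\hat\ell_t(x)}$.
> 5. If the sum of $F_s$ over the current epoch has reached $\Lambda/\eta$, start a new epoch: halve $\eta$ and reset $w$ to uniform.

If $\gamma>1/16$, the algorithm plays $(0,0)$ throughout. It also switches to $(0,0)$ for good if the next duel could overdraw a resource.

**Unknown prices.** Take $\gamma=3\Lambda\sqrt{K/B}$. If $x$ has had $k$ earlier plays on the left, with total consumption $U$, set
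$$\hat u_t(x)=\frac{[U-\Lambda/\gamma]_+}{(1+\gamma)(k+1)}$$
coordinatewise. Define $\hat v_t$ likewise, and let $c_t$ be the resulting price of a design. Take $\mathcal M_t=\{\frac12\nu_t+\frac12\mu: c_t(\mu)\le\rho'\}$.

**Posted prices.** Take $\gamma=\sqrt{K\Lambda/T}+(\Lambda H/B)^{1/3}$ and $c_t=c$. A small budget can be ruined by one unlucky draw, so arms save before they spend.

Each arm $x\ge1$ has one *account* for both seats, with *base price* $\min\{u(x),v(x)\}$, taken coordinatewise. If $\kappa_1>\rho$, arm 1 instead has one account per seat, with base prices $u(1)$ and $v(1)$. An account opens once its expected numbers of plays under $\nu_1,\dots,\nu_{t-1}$ sum to at least $2\Lambda/\gamma$.

Let $\nu_t'$ be $\nu_t$ with every play of a closed account replaced by arm $0$. Let $\mathcal M_t$ consist of the designs that use only arm $0$ and open accounts, and that satisfy $c(\mu)\le c(\nu_t')+\gamma\rho$.

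**Remark 5.1 (Overcoming Challenges).** Running one learner per seat compares left arms only with right arms, and so misses the duels behind Theorem 4.1. Line 2 buys such duels when they are worth their price. Choosing the sampling law by optimisation follows Lattimore and Szepesvári (2020). Line 3 adapts implicit exploration (Kocák et al., 2014; Neu, 2015) to pairs.

The difficulty of a price list enters through
$$f(\eta)=\sup_{\pi\in X}\ \min_{\mu\text{ affordable}}F_\eta(\pi,\mu).$$

**Lemma 5.1.** $f(\eta)\le2\eta K+8\sqrt{\eta H/\rho}$.

**Lemma 5.2.** Let $d=1$, let $\rho$ be regular, and put $\Delta=\min_{x,y}|c\{x,y\}-\rho|$. If there is no blind triple, then $f(\eta)\le16\eta(K+1)/\Delta^2$.

**Theorem 5.3.** Seated-EXP3 never exceeds the budget, and the following hold with probability at least $1-1/T$.

(a) With unknown prices,
$$\mathrm{REG}\le C\Big(T\Lambda\sqrt{K/B}+\inf_{\eta>0}\Big\{\frac\Lambda\eta+Tf(\eta)\Big\}\Big).$$

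(b) With posted prices, $\mathrm{REG}\le C\big(\sqrt{KT\Lambda}+T(\Lambda H/B)^{1/3}\big)$.

Both bounds remain true if round $t$ uses a matrix $P_t$ chosen from the past, with $A_t$ in place of $A$ in (2).

*Proof sketch.* **Step 1:** The regret against any profile in $\bigcap_tX_t$ is of order $\Lambda/\eta$ for the final $\eta$. **Step 2:** The budget is not exhausted, and every $X_t$ contains a slightly shrunken copy of $X$. **Step 3:** A suitable design bounds $\sum_tF_t$, which limits how often $\eta$ is halved. Details are in Appendix B. ∎

**Corollary 5.4.**

(a) For all $K\ge3$, $d$, $T$, $0<B\le T$ and $\kappa$,
$$R=\tilde\Theta\Big(T\min\Big\{1,\sqrt{\tfrac KB}+\big(\tfrac HB\big)^{1/3}\Big\}\Big),\qquad R^{\rm post}=\tilde\Theta\Big(T\min\Big\{1,\sqrt{\tfrac KT}+\big(\tfrac HB\big)^{1/3}\Big\}\Big).$$

(b) Fix one resource, a price list and a regular $\rho$. The minimax regret is $\tilde\Theta(T^{2/3})$ if there is a blind triple, and $\tilde\Theta(\sqrt T)$ otherwise. Seated-EXP3 attains both rates without knowing the prices.

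(c) In (b), if the values $\delta(x)$ are distinct, a blind triple exists exactly when some duel is dear.

*Proof.* For the upper bound on $R$, use Theorem 5.3(a) and Lemma 5.1 with
$$\eta=\min\big\{\sqrt{\Lambda/(KT)},\ (\Lambda/T)^{2/3}(\rho/H)^{1/3}\big\}.$$
Theorem 5.3(b) bounds $R^{\rm post}$. Theorem 4.1 and Lemma 4.2 give the lower bounds. Part (b) follows from the same upper bound, Lemma 5.2 and Theorem 4.4. Part (c) is proved with Lemma 5.2. ∎

## 6 Conclusion

Against the best affordable policy, relative feedback costs nothing extra in the minimax sense when the two seats are priced alike. When they are not, it adds $T(H/B)^{1/3}$, and arbitrarily small differences can change the exponent of $T$. Our bounds leave logarithmic gaps and assume a free arm. The classification of individual price lists is open for several resources and at the finitely many irregular values of $\rho$.

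## A Proof of Lower Bounds

Let $Q_0$ and $Q_i$, $i\in I$, be laws of the history, and suppose that $\sum_{i\in I}N_i\le n$ always. Pinsker's and Jensen's inequalities give
$$\operatorname{avg}_i\mathbb E_iN_i\le n\Big(\frac1{|I|}+\sqrt{\tfrac12\operatorname{avg}_i\mathrm{KL}(Q_0\|Q_i)}\Big). \tag{3}$$
We compute divergences by the chain rule, using $\mathrm{kl}(\frac12,\frac12\pm\epsilon)\le4\epsilon^2$ for $\epsilon\le\frac18$.

### A.1 Proof of Theorem 4.1

**Prices.** Take a set $S$ of $k\ge2$ arms with left price $\rho$ and a common right price $v_S\ge\rho$. Take an arm $z\notin S$ with $v(z)=0$ and $u(z)\le\rho/2$. All other arms are free. Put $\theta=(u(z)+v_S-\rho)/\rho$, and assume $\theta>0$.

**Preferences.** Put $s(x)=u(x)/\rho$ and $A_0(x,y)=(s(x)-s(y))/4$. For $i\in S$, obtain $A_i$ from $A_0$ by letting $i$ beat the other arms of $S$ by a margin $\epsilon\le\frac18$.

With $i$ first and the other arms ordered by $s$, these matrices satisfy the SST inequalities, apart from ties. Adding $\zeta(h(x)-h(y))$, with $h$ strictly decreasing along that order, gives SST. Expected regrets converge as $\zeta\downarrow0$, so we may work with $\zeta=0$.

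**The cost of information.** Define
$$Y=T(1+s(z))-\sum_t[s(x_t)+s(y_t)],\qquad N_S=\sum_{i\in S}N_i.$$
The budget constraint gives $\rho Y\ge\sum_t[u(z)+v(y_t)-u(y_t)]$. Every summand is nonnegative, and it equals $\theta\rho$ when $y_t\in S$. Hence at most $Y/\theta$ duels take place inside $S$.

The budget also gives $N_S\le T$. Since $s\le s(z)\le\frac12$ outside $S$, we have $Y\ge(1-s(z))(T-N_S)$, and so $N_S\ge T-2Y$.

The duel $(i,z)$ is affordable. Using its profile in (2),
$$\mathrm{REG}\ge\frac Y4\ \text{ under }A_0,\qquad \mathrm{REG}\ge\frac Y4+\frac\epsilon2(N_S-N_i)\ \text{ under }A_i. \tag{4}$$
The second bound is at least $\frac\epsilon2(T-N_i)$.

**Testing.** Suppose the expected regret is at most $r>0$ on all these instances. Then $\mathbb E_0Y\le4r$. Each duel inside $S$ involves at most two indices $i$, so $\sum_i\mathrm{KL}(Q_0\|Q_i)\le32\epsilon^2r/\theta$. By (3),
$$r\ge\frac{\epsilon T}2\Big(\frac12-4\epsilon\sqrt{\frac r{k\theta}}\Big).$$
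Choosing $\epsilon=\min\{\frac18,\frac1{16}\sqrt{k\theta/r}\}$ gives $r\ge\epsilon T/8$. Therefore
$$r\ge\frac T{64}\min\big\{1,(k\theta\rho/B)^{1/3}\big\}. \tag{5}$$

**Two choices of prices.**

(I) For $\rho\le\frac12$, take $S=\{1,\dots,k\}$, $v_S=\rho+\kappa_k/2$ and $z=0$. Then $k\theta\rho=k\kappa_k/2$. Since $\sum_{k=2}^K1/k\le\log K$, some $k\ge2$ has $k\kappa_k\ge\sum_{x\ge2}\kappa_x/\log K$.

(II) Take $S=\{2,\dots,K\}$, $v_S=\rho$, $z=1$ and $u(1)=\min\{\kappa_1,\rho\}/2$. Then $k\theta\rho\ge K\min\{\kappa_1,\rho\}/3$.

Both respect the surcharge bounds. If $\rho>\frac12$, then $H\le3K\min\{\kappa_1,\rho\}$ and (II) suffices. Otherwise use the better of the two in (5). ∎

### A.2 Proof of Lemma 4.2

The first construction is that of Badanidiyuru et al. (2018). Let arms $1,\dots,K$ tie with each other and beat arm $0$ by the margin $\frac14$. Put $\epsilon=\min\{\frac14,\frac15\sqrt{K/B}\}$ and $m=\rho/(2(1-\epsilon))$. Under $Q_0$, each play of these arms consumes an independent $\mathrm{Ber}(m)$ amount. Under $Q_i$, arm $i$ has mean $(1-\epsilon)m=\rho/2$ instead.

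Under $Q_i$ the duel $(i,i)$ is affordable, so $\mathrm{REG}\ge N_0/4$. The budget gives
$$\mathbb E_i[m(2T-N_0)-\epsilon mN_i]\le2(1-\epsilon)mT,$$
that is, $\mathbb E_iN_0\ge\epsilon(2T-\mathbb E_iN_i)$. One play of $i$ contributes divergence at most $2\epsilon^2\rho$. So (3) with $n=2T$ gives $\operatorname{avg}_i\mathbb E_iN_i\le4T/3$, and some instance has regret at least $\epsilon T/6$.

For posted prices, make every arm free. Under $Q_0$ all arms tie. Under $Q_i$, arm $i\ge1$ beats all others by $\epsilon=\min\{\frac18,\frac16\sqrt{K/T}\}$, so $\mathrm{REG}\ge\epsilon(2T-N_i)$. Again (3) gives $\operatorname{avg}_i\mathbb E_iN_i\le4T/3$. ∎

### A.3 Proof of Proposition 4.3

Use prices (I), for which $Y=T-N_S$. Under $A_i$, arm $i$ covers every arm. The arms of $S\setminus\{i\}$ have equal rows in $P$, hence in $\Phi$. The same holds for the arms outside $S$. For any $j\in S\setminus\{i\}$, the regret against $(e_i+e_0)/2$ therefore equals
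$$\Phi(i,0)\,Y+\tfrac12\big[\Phi(i,j)+\Phi(i,0)-\Phi(j,0)\big](N_S-N_i).$$
Responsiveness gives $\Phi(i,0)\ge\alpha/4$ and shows that the bracket is at least $\alpha\epsilon$. This includes the case $\epsilon=0$. So (4) holds with an extra factor $\alpha$, and (5) used no other property of the regret. ∎

### A.4 Proof of Theorem 4.4

Constants here may depend on $u,v,\rho$. With posted prices, the empirical distribution of the duels played is an affordable design.

**The general bound.** Let $A^\pm(x,y)=\pm\epsilon(\mathbb 1\{x=1\}-\mathbb 1\{y=1\})$ and $n=2T\max_{\sigma\in X}\sigma(1)\ge\rho T$. Then $N_1\le n$, and the two regrets are $\epsilon(n-N_1)$ and $\epsilon N_1$. Their expectations sum to at least $\epsilon n(1-\mathrm{TV})$, where TV is the total variation distance between the two laws. Take $\epsilon=c_0/\sqrt T$.

**A blind triple.** Exchanging the seats if necessary, assume $\delta(x),\delta(x')>\delta(y)=:m$. Define
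$$s(z)=\min\{u(z)+\tfrac m2,\ v(z)-\tfrac m2\}-\mathbb 1\{z\notin\{x,x',y\}\}\in[-\tfrac32,1].$$
The slack $\xi(a,b)=u(a)+v(b)-s(a)-s(b)$ is nonnegative. It vanishes exactly on the duels $(x,y)$, $(x',y)$ and $(y,y)$. Put
$$Y=B-\sum_t[s(x_t)+s(y_t)]=(\text{unspent budget})+\sum_t\xi(x_t,y_t).$$
In particular, $x$ and $x'$ meet at most $CY$ times.

The ratio $Y/T$ is a nonnegative affine function on the polytope of affordable designs. It vanishes exactly on the mixtures of the three duels that have price $\rho$. These form a nondegenerate segment, because one duel is cheap and one is dear. Let $\sigma_0,\sigma_1$ be the profiles of its endpoints.

Write the empirical design as a convex combination of vertices. The vertices off the segment carry weight at most $CY/T$. Hence there is $\tau\in[0,1]$, a function of the history, with
$$\big\|N-2T((1-\tau)\sigma_0+\tau\sigma_1)\big\|_1\le CY. \tag{6}$$

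Let $J(\sigma,\pi)=\sigma(x)\pi(x')-\sigma(x')\pi(x)$ and $D=J(\sigma_0,\sigma_1)$. If $D=0$, the line through the segment would contain the duel $(y,y)$. That duel would then have price $\rho$, contrary to regularity. So we may label the endpoints to have $D>0$.

Take $A^\pm(a,b)=(s(a)-s(b))/10\pm\epsilon J(e_a,e_b)$ with $\epsilon=T^{-1/3}$. Both $\sigma_0$ and $\sigma_1$ give $s$ the mean $\rho/2$. Compare with $\sigma_0$ under $A^+$ and with $\sigma_1$ under $A^-$. By (6), for large $T$,
$$\mathrm{REG}^+\ge\frac Y{20}+2\epsilon TD\tau,\qquad \mathrm{REG}^-\ge\frac Y{20}+2\epsilon TD(1-\tau).$$

Suppose both expectations are at most $r$. Then $r\ge\epsilon TD(1-\mathrm{TV})$. The instances differ only in $P(x,x')$, so $\mathrm{TV}^2\le C\epsilon^2\mathbb E^+Y\le20C\epsilon^2r$. If $\mathrm{TV}\le\frac12$, the first inequality gives $r=\Omega(T^{2/3})$. Otherwise the second does. ∎

## B Proof of Regret Bound

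### B.1 Designs

The function $F_\eta$ is at most $3$ and is nondecreasing in $\eta$. We use three more properties.

- **(F1)** $F_\eta$ is $3$-Lipschitz in $\pi$ for the $\ell_1$ norm. Indeed, $a\mapsto\eta a^2/(\mu\{x,y\}+\eta a)$ is $1$-Lipschitz and at most $a$.
- **(F2)** For $a\le\frac12$, $F_\eta(\pi,(1-a)\mu+a\nu)\le2F_\eta(\pi,\mu)+a\|\pi-\bar\nu\|_1$. Indeed, each denominator in $V_\eta$ shrinks by at most a factor $2$.
- **(F3)** If $\mu\{x,y\}\ge\beta_x\pi(x)\pi(y)$ for all $x\ne y$, then $V_\eta(\pi,\mu)\le\eta\sum_x1/\beta_x$.

To *dilute* a design by $a$ means to mix it with the duel $(0,0)$, which gets weight $a$.

**Lemma B.1.** Suppose $g=\sqrt{\eta H/\rho}\le1$. For every design $\nu$ there is a design $\mu$ with
$$c(\mu)\le c(\nu)+g\rho,\qquad F_\eta(\bar\nu,\mu)\le3g+\eta K.$$
It uses only arm $0$ and arms used by $\nu$. If $\kappa_1>\rho$, it uses arm 1 only in seats where $\nu$ does.

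*Proof.* Let $p,q$ be the marginals of $\nu$, and let $\pi=\bar\nu$.

Suppose $\kappa_1\le\rho$. Take $\mu=(1-\beta)\nu+\beta\,\pi\otimes\pi$, where $\beta=\min\{1,g\rho/\kappa_1\}$, or $\beta=1$ if $\kappa_1=0$. Its profile is $\pi$. The price bound follows from
$$c(\pi\otimes\pi)-c(\nu)=\tfrac12\mathbb E_p[v-u]+\tfrac12\mathbb E_q[u-v]\le\kappa_1.$$
By (F3) and $K\kappa_1\le H$, we get $V_\eta\le\eta(K+1)/(2\beta)\le\eta K+g$.

Suppose $\kappa_1>\rho$. Define a design $\nu^*$ as follows.

1. Draw two arms independently. For each, first pick a uniformly random *home seat*, then sample from $p$ or $q$ accordingly.
2. If the arms $x,y$ differ, keep them with probability $\rho/(\rho+\min\{\kappa_x,\kappa_y\})$. In all other cases play $(0,0)$.
3. In a kept pair, the arm with the larger $\kappa$ sits at home, with ties favouring arm 1. The other arm takes the remaining seat.

The two home prices have expected sum $c(\nu)$. Moving an arm costs at most $\min\{\kappa_x,\kappa_y\}$, so $c(\nu^*)\le c(\nu)+\rho$.

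Take $\mu=(1-g)\nu+g\nu^*$, so that $\|\pi-\bar\mu\|_1\le2g$. For $x\ne y$ we have $\min\{\kappa_x,\kappa_y\}\le\min\{\kappa_x,\kappa_2\}$. Thus (F3) gives
$$V_\eta\le\frac\eta{2g\rho}\sum_{x=0}^K\big(\rho+\min\{\kappa_x,\kappa_2\}\big)\le\frac{\eta H}{g\rho}=g.\qquad∎$$

**Proof of Lemma 5.1.** If $g>1$, use $f\le3$. Otherwise apply Lemma B.1 to an affordable $\nu$ and dilute by $g/(1+g)$. The result is affordable, and (F2) bounds its value by $2(3g+\eta K)+2g$. ∎

**Proof of Lemma 5.2.** Put $\beta=\Delta/4$, and note that $\Delta\le\rho$ because $c\{0,0\}=0$. By (F3), it suffices to find for each $\pi\in X$ an affordable $\mu$ with profile $\pi$ and $\mu\{x,y\}\ge\beta^2\pi(x)\pi(y)$ for $x\ne y$.

The two *sides* of an arm $y$ are the sets of arms with strictly larger and strictly smaller $\delta$. Call a side *large* if it has at least two arms. As there is no blind triple, $\{x,y\}$ has the same type (cheap or dear) as $\{y,y\}$ whenever $x$ is on a large side of $y$.

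*Case 1: every arm has a large side.* Take arms $y_-$ and $y_+$ with minimal and maximal $\delta$. Each is on the large side of the other, so their self-duels have the same type. Any arm $y$ has $y_-$ or $y_+$ on a large side, and is in turn on the large side of that arm. So all self-duels have the same type. They are cheap, since $\{0,0\}$ is. Hence $\pi\otimes\pi$, whose price is $\sum_x\pi(x)c\{x,x\}$, is affordable.

*Case 2: some arm has no large side.* Let $G$ be the set of arms that share its value of $\delta$. At most one arm lies above $G$, and it favours the left seat. At most one lies below, and it favours the right. Each such exceptional arm $z$ has all other arms on one side, so all duels involving $z$ have the same type.

A design with profile $\pi$ and right marginal $q\le2\pi$ has price $2\mathbb E_\pi u+\mathbb E_q\delta$. The cheapest such designs therefore fill the right seat with the smallest values of $\delta$. They are affordable because $\pi\in X$.

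Suppose first that $2\pi(z)\le1-\beta$ for every exceptional $z$. Put each exceptional arm wholly in its favoured seat. Fill the rest of both seats from $G$ in proportion to $\pi$, and draw the two seats independently. This is a cheapest design. Each $x\in G$ has probability at least $\beta\pi(x)$ in both seats, which gives the required bound.

Suppose instead that $2\pi(z)>1-\beta$ for an exceptional $z$. A cheapest design has $z$ in its favoured seat with probability more than $1-\beta$. If the duels of $z$ were dear, its price would be at least $(1-\beta)(\rho+\Delta)>\rho$. So they are cheap, and its price is at most $\rho-\Delta+2\beta=\rho-2\beta$. Mixing in $\pi\otimes\pi$ with weight $\beta$ keeps it affordable and gives the bound. ∎

For Corollary 5.4(c), note that with four or more distinct values of $\delta$, every arm has a large side. If there is no blind triple, Case 1 shows that all self-duels are cheap. Then all duels are cheap, since $2c\{x,y\}\le c\{x,x\}+c\{y,y\}$. Conversely, a blind triple contains a dear duel.

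### B.2 Proof of Theorem 5.3

If $\gamma>1/16$, the bound $\mathrm{REG}\le T$ suffices. So assume $\gamma\le1/16$. In both versions $\gamma^2\ge K\Lambda/T$. Hence, throughout the run,
$$\eta K\le\gamma,\qquad\Lambda/\eta\ge\gamma T\ge3.$$
We analyse the algorithm without its overdraft safeguard, and show that on a good event the safeguard is never triggered.

We use a standard consequence of Ville's inequality. Let $Z_t\in[0,1]$ be adapted with conditional means $m_t$, and let $a\in(0,1]$. For each sign, with probability at least $1-e^{-\Lambda}$,
$$\pm\sum_{t\le n}(Z_t-m_t)\le a\sum_{t\le n}m_t+\Lambda/a\quad\text{for all }n. \tag{7}$$
This follows from $e^{\pm aZ}\le1\pm aZ+a^2Z$. The proof excludes at most $10dKT$ events of probability $e^{-\Lambda}$ each, so the good event has probability at least $1-1/T$.

**Step 1: regret in terms of the final learning rate.** Fix an epoch and its rate $\eta$. Sums run over this epoch. Write $V_t=V_\eta(\pi_t,\mu_t)$ and $\ell_t(x)=\sum_y\pi_t(y)P_t(y,x)$, so that $A_t(\sigma,\pi_t)=\frac12-\langle\sigma,\ell_t\rangle$. Define
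$$W_t=\eta\langle\pi_t,L_t\rangle-\eta^2\langle\pi_t,L_t^2\rangle.$$

Let $\sigma\in\bigcap_tX_t$. Projection onto $X_t$ does not increase $\mathrm{KL}(\sigma\|\cdot)$, and the initial divergence is at most $\Lambda$. Telescoping, with $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and $\hat\ell_t^2/2\le L_t^2+\frac14$, gives
$$0\le\Lambda+\sum_t\Big[\eta\langle\sigma,\hat\ell_t\rangle-\frac\eta2\|\pi_t\|_2^2-W_t+\frac{\eta^2}4\Big]. \tag{8}$$

Apply $e^{z/(1+z)}\le1+z$ with $z=\eta\pi_t(y)/\mu_t\{x,y\}$. This yields
$$\mathbb E_te^{\eta L_t(x)}\le1+\eta\sum_{y\ne x}\pi_t(y)P_t(y,x).$$
By Ville's inequality, on the good event every arm $x$ satisfies
$$\eta\sum_t\hat\ell_t(x)\le\eta\sum_t\ell_t(x)+\Lambda. \tag{9}$$

The definitions of $L_t$ and $V_t$ give
$$\mathbb E_t\langle\pi_t,L_t\rangle\ge\tfrac12(1-\|\pi_t\|_2^2)-V_t,\qquad\eta\,\mathbb E_t\langle\pi_t,L_t^2\rangle\le V_t.$$
Since $\eta L_t\le1$, we have $0\le W_t\le\eta\langle\pi_t,L_t\rangle$, and hence $\mathbb E_tW_t^2\le\eta V_t$. Also $\mathbb E_te^{-W_t}\le\exp(-\mathbb E_tW_t+\frac12\mathbb E_tW_t^2)$. By Ville's inequality again,
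$$\sum_tW_t\ge\eta\sum_t\Big[\tfrac12(1-\|\pi_t\|_2^2)-\tfrac52V_t\Big]-\Lambda. \tag{10}$$

Combine (8)–(10) with $A_t(\sigma,\bar\mu_t)\le A_t(\sigma,\pi_t)+\frac12\|\pi_t-\bar\mu_t\|_1$. Line 5 ensures $\sum_tF_t\le\Lambda/\eta+3\le2\Lambda/\eta$. We obtain
$$\sum_tA_t(\sigma,\bar\mu_t)\le\frac{3\Lambda}\eta+\sum_t\Big(\frac52F_t+\frac\eta4\Big)\le\frac{8\Lambda}\eta+\sum_t\frac\eta4.$$

Now sum over the epochs. By the Azuma–Hoeffding inequality for each arm, passing from $\mu_t$ to the duel played adds at most $\sqrt{2T\Lambda}\le\gamma T$. So the regret against $\sigma$ is at most $32\Lambda/\eta_{\rm last}+2\gamma T$, where $\eta_{\rm last}$ is the last rate used.

If $c_t\le c$ for all $t$, every $X_t$ contains $(1-8\gamma)X+8\gamma e_0$. In that case
$$\mathrm{REG}\le32\Lambda/\eta_{\rm last}+18\gamma T. \tag{11}$$
Finally, either $\Lambda/\eta_{\rm last}=\gamma T$, or the epoch with rate $\eta=2\eta_{\rm last}$ was completed and so had $\sum_tF_t\ge\Lambda/\eta$.

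**Step 2: the budget.**

*Unknown prices.* Apply (7) with $a=\gamma$ to each arm, seat and resource, conditioning also on the pair drawn. For an arm $x\ge1$ with $k$ earlier left plays, this gives
$$\hat u_t(x)\le u(x)\le(1+3\gamma)\hat u_t(x)+\min\Big\{1,\frac{4\Lambda}{\gamma(k+1)}\Big\}.$$
The same holds on the right, and the estimates are exact for arm $0$. Let $r_t(\mu)$ be the expected sum of the two remainder terms under $\mu$. Then $c_t\le c\le(1+3\gamma)c_t+r_t$.

In each seat, the remainders of the arms actually played sum to at most $4K\Lambda^2/\gamma$. By (7) with $a=\frac12$,
$$\sum_tr_t(\mu_t)\le16K\Lambda^2/\gamma+8\Lambda\le2\gamma B. \tag{12}$$
Since $c_t(\mu_t)\le\rho'$, it follows that $\sum_tc(\mu_t)\le(1-3\gamma)B$. By (7) for each seat and resource, the total consumption is at most
$$(1+\gamma)(1-3\gamma)B+2\Lambda/\gamma\le B-\gamma B\le B-2.$$
So the safeguard is never triggered.

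*Posted prices.* Let $b\in\mathbb R^d$ be the sum of the base prices of the accounts that ever open. Each of them had weight at least $2\Lambda/\gamma$ removed while it was closed. Therefore
$$\sum_tc(\mu_t)\le\sum_tc(\nu_t')+\gamma B\le(1-7\gamma)B-\frac{2\Lambda}\gamma b.$$
Each play costs its base price plus an extra amount in $[0,H]^d$. This holds because $\kappa_x\le H$ for $x\ge2$, while arm 1 either has $\kappa_1\le H$ or has no extra amount.

Apply (7) with $a=\gamma$ to the number of plays of each arm in each seat. If $H>0$, apply it also to the extra amounts divided by $H$, for each seat and resource. Closed accounts are never played, so the total consumption is at most
$$(1+\gamma)\sum_tc(\mu_t)+\frac{2\Lambda}\gamma b+\frac{2\Lambda H}\gamma\le(1+\gamma)(1-7\gamma)B+2\gamma^2B\le B.$$
Here we used $\Lambda H\le\gamma^3B$. Consumption is known in advance, so again the safeguard is never triggered.

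**Step 3: the values $F_t$.**

*Unknown prices.* Put $\omega_t=2r_t(\mu_t)/\rho$, so that $\sum_t\omega_t\le4\gamma T$ by (12). Since $\mu_t\ge\nu_t/2$, we have $c(\nu_t)\le(1+\omega_t)\rho$. Diluting $\nu_t$ thus gives a $\pi'\in X$ with $\|\pi_t-\pi'\|_1\le2\omega_t$.

Take an affordable $\mu$ with $F_\eta(\pi',\mu)\le f(\eta)$. Dilute it by $8\gamma$ and average it with $\nu_t$. The result lies in $\mathcal M_t$, because $c_t\le c$. By (F1) and (F2),
$$F_t\le12\omega_t+32\gamma+4f(\eta).$$
A completed epoch therefore has $\Lambda/\eta\le80\gamma T+4Tf(\eta)$. For any $\eta^*>0$, either $\eta\ge\eta^*$ or $f(\eta)\le f(\eta^*)$. In both cases
$$\Lambda/\eta\le\Lambda/\eta^*+80\gamma T+4Tf(\eta^*).$$
With (11), this proves (a).

*Posted prices.* Here $g=\sqrt{\eta H/\rho}\le\sqrt{\Lambda H/(\gamma B)}\le\gamma$. So Lemma B.1, applied to $\nu_t'$, gives a design in $\mathcal M_t$. By (F1),
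$$F_t\le3\|\pi_t-\bar\nu_t'\|_1+4\gamma.$$
There are at most $K+1$ accounts, and each has weight at most $2\Lambda/\gamma+2$ removed in total. Hence $\sum_t\|\pi_t-\bar\nu_t'\|_1\le6K\Lambda/\gamma\le6\gamma T$. A completed epoch therefore has $\Lambda/\eta\le22\gamma T$, and (11) proves (b). ∎
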